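# Learning Queries from Examples in the Presence of DL-Lite-Horn Ontologies: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fitting problem asks whether some query returns given positive examples and omits given negative ones, in the presence of an ontology. It is known to be undecidable under $\mathcal{ELI}$ ontologies. We show that it is undecidable already under the *DL-Lite*$_{core}$ ontology $\{\exists r\equiv\exists r^-\}$, both for conjunctive queries and for $\mathcal{ELI}$ queries (ELIQs). We also determine which ontologies are responsible: under a *DL-Lite*$^{\mathcal F-}_{horn}$ ontology, fitting is decidable if and only if the ontology has no *reversible cycle*, a condition that can be checked in polynomial time. For the class of ontologies without such cycles, fitting is 2ExpTime-complete. The same dichotomy holds for verifying least general generalizations. In contrast, least general generalizations of ELIQs exist under all *DL-Lite*$^{\mathcal F}_{horn}$ ontologies, which answers a question of Funk, Jung and Lutz.

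**Keywords**

Query-by-Example, Least General Generalizations, DL-Lite-Horn, Undecidability

## 1. Introduction

Description logic (DL) concepts and queries can be learned by generalizing positive examples [1, 2], by questioning an oracle [3, 4, 5], or from labeled data examples [6, 7, 8, 9]. This article is about the last setting. Its basic decision problem is *fitting*, also called query-by-example or separability: is there a query that, under an ontology $\mathcal O$, returns all positive examples and no negative one? Where fitting is undecidable, no learning algorithm can be both complete and terminating.

Without ontologies, fitting is coNExpTime-complete for conjunctive queries (CQs) [10, 11]. Its study under Horn DL ontologies began in [7]. Under $\mathcal{ELI}$ ontologies, fitting CQs and $\mathcal{ELI}$ queries (ELIQs) turned out to be undecidable, as did the existence and verification of least general generalizations (LGGs) [8, 2]. For unions of CQs, fitting remains decidable even in much richer logics [9].

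The natural place to look for decidability is DL-Lite, which has no qualified existential restrictions. Ortiz [12] considered DL-Lite with the aim of finding cases in which the ontology does not raise the complexity, and unions of CQs are treated in [13]. Funk, Jung and Lutz [5] showed that two CQs may have no LGG under a DL-Lite ontology. They left open whether this can happen for ELIQs, and introduced guided generalizations as a substitute. They also asked about the associated decision problems and about learning from labeled examples. We show that the missing LGGs are a symptom of undecidability.

The usual approach to fitting forms the direct product of the universal models of the positive examples, and tests whether it maps to the universal model of a negative example [7, 8]. In DL-Lite, the anonymous parts of universal models are very simple trees. Their products need not be simple.

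**Example 1.** *Let $\mathcal O=\{\exists r\sqsubseteq\exists r^-,\ \exists r^-\sqsubseteq\exists r\}$, $\mathcal A=\{r(z,v),r(z,u),r(u,v)\}$ and $\mathcal B=\{r(a,b)\}$. The universal model of $\mathcal B$ is an $r$-path indexed by $\mathbb Z$. That of $\mathcal A$ has an infinite path into $z$ and an infinite path $v=v_0,v_1,\dots$ out of $v$. In the product of the models of $\mathcal A$, $\mathcal A$ and $\mathcal B$, read $(v_{n+i},v_{n+j},n)$ as the point $(i,j)$. Walk far backwards and then forwards again. Switch in the first coordinate between the two routes from $z$ to $v$, and retrace the steps in the other coordinates. This changes $i$ by one and preserves $j$. The product thus contains a copy of the grid $\mathbb Z^2$.*

Grids in products also underlie the undecidability proof for $\mathcal{ELI}$ [8], but the grid in Example 1 is much harder to use. Its elements carry no labels, and horizontal and vertical steps look alike. Moreover, every walk can be retraced in all coordinates, so the constraints that a negative example places on neighboring points are reflexive. We overcome this with a reflexive constraint system that is made rigid by finitely many marked points, in the spirit of retraction problems for reflexive graphs [14].

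Our main result is a classification of all *DL-Lite*$^{\mathcal F-}_{horn}$ ontologies, the language of [5]. Fitting is undecidable precisely if the ontology entails a non-trivial cycle of equivalences
$$\exists R_1^-\equiv\exists R_2,\quad \exists R_2^-\equiv\exists R_3,\quad\dots,\quad \exists R_m^-\equiv\exists R_1.$$
Three fixed positive examples and one negative example then suffice (Section 3). In particular, no complexity upper bound holds for all of *DL-Lite*$_{core}$. Without such cycles, products decompose like the context-free graphs of Muller and Schupp [15], and fitting is 2ExpTime-complete (Section 4). Section 5 transfers the dichotomy to LGG verification and answers the question from [5] about LGGs of ELIQs.

All proofs not given in the main text are in the appendix.

## 2. Preliminaries

**Ontologies and ABoxes.** We follow the conventions of [5]. A *role* is a role name $r$ or an inverse $r^-$, and a *basic concept* is $\top$, a concept name, or $\exists R$. A *DL-Lite*$^{\mathcal F}_{horn}$ *ontology* is a finite set of statements
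$$B_1\sqcap\dots\sqcap B_n\sqsubseteq B,\qquad B_1\sqcap\dots\sqcap B_n\sqsubseteq\bot,\qquad R_1\sqcap R_2\sqsubseteq\bot,\qquad \mathsf{func}(R)$$
over basic concepts and roles. It is in *DL-Lite*$^{\mathcal F-}_{horn}$ if it does not contain $\mathsf{func}(R^-)$ for any $\exists R$ on a right-hand side. This covers *DL-Lite*$_{horn}$ and *DL-Lite*$_{core}$, which have no functionality assertions.

Interpretations are sets of assertions, so different names denote different elements. ABoxes are finite interpretations. We call $R(u,u')$ an *edge*, where $r^-(u,u')$ means $r(u',u)$. For a word $w=R_1\cdots R_n$ of roles, a *$w$-path* is a sequence of consecutive edges with these labels. We set $w^-=R_n^-\cdots R_1^-$ and write $[w]$ for the result of exhaustively deleting factors $RR^-$ from $w$.

**Queries.** Our CQs are unary and rooted, that is, connected. We identify a CQ with an ABox that has a distinguished *root*, the answer variable. ELIQs are the tree-shaped CQs without loops and multi-edges. Certain answers and containment $\subseteq_{\mathcal O}$ have their usual meaning.

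A *simulation* from $\mathcal I$ to $\mathcal J$ is a relation $\mathcal S$ such that for all $(x,e)\in\mathcal S$, the concept names true at $x$ are true at $e$, and every edge $R(x,x')$ is matched by an edge $R(e,e')$ with $(x',e')\in\mathcal S$. Here $R$ may be an inverse role. For interpretations with roots, $\mathcal I\to\mathcal J$ and $\mathcal I\preceq\mathcal J$ say that there is a homomorphism, respectively a simulation, that relates the roots.

**Universal Model.** For roles $R,S$ over the signature of $\mathcal O$, write $R\Rightarrow S$ if $\exists R$ is satisfiable w.r.t. $\mathcal O$, $\mathcal O\models\exists R^-\sqsubseteq\exists S$, and $S\neq R^-$. A word $R_1\cdots R_n$ of such roles is *generating* if $R_i\Rightarrow R_{i+1}$ for all $i<n$.

Let $\mathcal A$ be satisfiable w.r.t. $\mathcal O$. The *universal model* $\mathcal U_{\mathcal A}$ consists of the individuals $a$ of $\mathcal A$ and the *anonymous* elements $aw$. Here $w$ is a non-empty generating word with first letter $R_1$ such that $\mathcal A,\mathcal O\models\exists R_1(a)$, but $a$ has no $R_1$-successor in $\mathcal A$. The *depth* of $aw$ is $|w|$, and individuals have depth $0$. The model contains $\mathcal A$, all entailed assertions $A(a)$, the edges $R(u,uR)$, and $A(uR)$ whenever $\mathcal O\models\exists R^-\sqsubseteq A$. We use the following standard facts [16, 17, 5].

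- **(U1)** $\mathcal U_{\mathcal A}$ is a model of $\mathcal O$, and every homomorphism from $\mathcal A$ to a model of $\mathcal O$ extends to $\mathcal U_{\mathcal A}$. Hence the certain answers on $\mathcal A$ are given by homomorphisms to $\mathcal U_{\mathcal A}$, and $p\subseteq_{\mathcal O}q$ iff $q\to\mathcal U_p$.
- **(U2)** An ABox is satisfiable iff it does not itself violate a functionality or role disjointness statement and, for each individual, the basic concepts true at it in the ABox are jointly satisfiable. The basic concepts entailed for the individual are then the consequences of these.
- **(U3)** The subtree rooted at an anonymous element with last letter $R$ depends only on $R$. We call it $\mathcal T_R$ and its root $\varepsilon$. It maps homomorphically to any model of $\mathcal O$, at any element that has an $R$-predecessor.

The next property is immediate from the definition, by induction on the path.

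**Observation 2.** *Suppose that a $v$-path in $\mathcal U_{\mathcal A}$ starts at $aw$, where $w$ may be empty, and that each of its edges has an anonymous endpoint. Then it ends at $a[wv]$.*

**Fitting and Products.** An *example* is an ABox that is satisfiable w.r.t. $\mathcal O$, together with a root. It may use symbols that do not occur in $\mathcal O$. A query *fits* positive examples $\mathcal A_1,\dots,\mathcal A_k$, $k\geq1$, and a set of negative examples if the root is a certain answer in each positive example and in no negative one. *$\mathcal Q$-fitting under $\mathcal O$* asks whether some query from the class $\mathcal Q$ fits the given examples.

In [7, 8, 9], all examples share one ABox. Our results apply to that version too, since examples can be merged by disjoint union. Rootedness is then no restriction, because a Boolean subquery that holds in one example holds in all of them.

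The *rooted product* $\mathcal P$ of $\mathcal A_1,\dots,\mathcal A_k$ is the connected component of the tuple of roots in $\mathcal U_{\mathcal A_1}\times\dots\times\mathcal U_{\mathcal A_k}$. It is a model of $\mathcal O$. Characterizations of the following kind are well known [7, 8].

**Lemma 3.** *A CQ $q$ returns all positive examples iff $q\to\mathcal P$. All such CQs return an example $\mathcal B$ iff $\mathcal P\to\mathcal U_{\mathcal B}$, and all such ELIQs return $\mathcal B$ iff $\mathcal P\preceq\mathcal U_{\mathcal B}$.*

Both query classes are closed under conjunction, so negative examples can be treated one at a time.

## 3. Reversible Cycles and Undecidability

What makes Example 1 work is that the ontology generates the same path in both directions.

**Definition 4.** *A word $w$ is* reversible *if both $w$ and $w^-$ are generating. A* reversible cycle *of $\mathcal O$ is a non-empty word $\rho$ such that $\rho\rho$ is reversible.*

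Thus $R_1\cdots R_m$ is a reversible cycle iff $\exists R_1$ is satisfiable and, with indices modulo $m$, we have $R_{i+1}\neq R_i^-$ and $\mathcal O\models\exists R_i^-\equiv\exists R_{i+1}$ for all $i$. Subsumption is decidable in polynomial time [16], and hence so is the existence of a reversible cycle. Our main result follows from Theorems 6 and 10 below.

**Theorem 5.** *Let $\mathcal O$ be a DL-Lite$^{\mathcal F-}_{horn}$ ontology and $\mathcal Q\in\{\mathrm{CQ},\mathrm{ELIQ}\}$. Then $\mathcal Q$-fitting under $\mathcal O$ is decidable if and only if $\mathcal O$ has no reversible cycle.*

We prove the negative part in a stronger form.

**Theorem 6.** *Let $\mathcal O$ be a DL-Lite$^{\mathcal F-}_{horn}$ ontology with a reversible cycle. There are three positive examples such that, given a deterministic Turing machine $M$, one can compute a negative example with the following property. If $M$ halts on the empty tape, then some ELIQ fits. Otherwise, no CQ fits.*

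It follows that fitting is undecidable for every class between ELIQ and CQ, and that there is no computable bound on the size of smallest fitting queries.

A *domino system* $(T,H,V,t_0)$ has a finite set $T$ of tiles, relations $H,V\subseteq T^2$, and a tile $t_0$. A *weak tiling* assigns a non-empty set $F(\mathbf p)\subseteq T$ to each $\mathbf p\in\mathbb Z^2$ such that $F(0,0)=\{t_0\}$ and the following holds. Every tile in $F(\mathbf p)$ has an $H$-successor in $F(\mathbf p+(1,0))$ and an $H$-predecessor in $F(\mathbf p-(1,0))$, and likewise for $V$ and $(0,1)$. A *tiling* is a weak tiling by singletons. The classical encoding of computations by tiles [18] gives the following.

**Lemma 7.** *Given $M$, one can compute a domino system that has a tiling if $M$ does not halt on the empty tape, and has no weak tiling if it does.*

Fix a reversible cycle $\rho=R_1\cdots R_m$. Passing to a power of $\rho$, we may assume $m\geq3$. If $R\Rightarrow S$, then $\exists S$ occurs on a right-hand side in $\mathcal O$, and thus $\mathsf{func}(S^-)\notin\mathcal O$. Hence none of the roles $R_j$ and $R_j^-$ is declared functional.

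**The positive examples.** Start with a $\rho^5$-path of fresh individuals, and let $v_j$ be the individual reached after $\rho^j$, for $0\le j\le5$. This is the role part of $\mathcal A_3$. For $\mathcal A_1$ and $\mathcal A_2$, we add for each $d\in\{1,3,6\}$ an individual $z_d$ with two paths to $v_0$. One is a $\rho$-path, the other is a $\rho^{d+1}$-path, and all inner individuals are fresh. Finally, for $0\le i,j\le 5$, take a fresh concept name $X_{ij}$ and put
$$X_{ij}(v_i)\in\mathcal A_1,\qquad X_{ij}(v_j)\in\mathcal A_2,\qquad X_{ij}(v_0)\in\mathcal A_3 .$$
All three examples have root $v_0$. Let $\mathcal P$ be their rooted product.

**The negative example.** Let $D=\{0,\pm1,\pm3,\pm6\}$. A *color* is a pair $(\mathbf c,t)$ of a *position* $\mathbf c\in\mathbb Z_{20}^2$ and a tile $t$. Two colors are *compatible* if, for both ways of naming them $(\mathbf c,t)$ and $(\mathbf c',t')$:

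- $\mathbf c'-\mathbf c\in D^2$ modulo $20$;
- if $\mathbf c'-\mathbf c=(1,0)$, then $(t,t')\in H$;
- if $\mathbf c'-\mathbf c=(0,1)$, then $(t,t')\in V$.

Every color is compatible with itself. A *clique* is a non-empty set of pairwise compatible colors.

Let $\mathcal Y=\{R_j(y_{j-1},y_j)\mid1\le j\le m\}$ with $y_m=y_0$ be a single $\rho$-cycle. The ABox $\mathcal C$ has the individuals $(y_j,\sigma)$ with $\sigma$ a clique, and the following assertions:

- $R_1((y_0,\sigma),(y_1,\tau))$ for all cliques $\tau\subseteq\sigma$;
- $R_j((y_{j-1},\sigma),(y_j,\sigma))$ for $2\le j\le m$;
- $X_{ij}((y_0,\{((i,j),t)\}))$ for all tiles $t$, except that $t=t_0$ is required when $i=j=0$.

Its root is $c_0=(y_0,\{((0,0),t_0)\})$.

Each of the four ABoxes has an evident map $\pi$ to $\mathcal Y$ that preserves edges and sends the root to $y_0$. An individual above $y_j$ has an $R_j^-$-edge or an $R_{j+1}$-edge, and no edges with other labels. Since $\exists R_j^-$ and $\exists R_{j+1}$ are equivalent, the same basic concepts over the signature of $\mathcal O$ are entailed for it as for $y_j$. Since $m\ge3$, there are no loops or multi-edges. So all four ABoxes are satisfiable by (U2).

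Intuitively, a grid point is an infinite $\rho$-path in $\mathcal P$. Cliques can only shrink along such a path, so they stabilize. The paths of nearby points have a common ancestor, which forces their colors to be compatible. The set $D$ is chosen such that
$$\delta+1,\ \delta+3,\ \delta+6\in D \pmod{20}\quad\text{implies}\quad\delta\equiv0\pmod{20}.\tag{$*$}$$
Indeed, the only $t\in D$ with $t+2\in D$ modulo $20$ are $-3,-1,1$, and of these only $t=1$ has $t+5\in D$. Property $(*)$ lets the correct positions spread from the marked points to the whole plane.

**Lemma 8.** *If the domino system has a tiling, then $\mathcal P\to\mathcal U_{\mathcal C}$.*

**Lemma 9.** *If $\mathcal P\preceq\mathcal U_{\mathcal C}$, then the domino system has a weak tiling.*

Theorem 6 follows from Lemmas 3, 7, 8 and 9.

## 4. Fitting without Reversible Cycles

For the positive part of Theorem 5, functionality need not be restricted.

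**Theorem 10.** *CQ-fitting and ELIQ-fitting are 2ExpTime-complete for DL-Lite$^{\mathcal F}_{horn}$ ontologies without reversible cycles, where the ontology is part of the input.*

Let $\mathcal O$ have no reversible cycle, and let $N$ be one more than the number of roles over its signature. If a word $RwR$ is reversible, then $Rw$ is a reversible cycle. Thus every reversible word has length less than $N$. We call an element of a universal model *deep* if it has depth at least $N$. The next two lemmas say that deep elements can only move in lockstep.

**Lemma 11.** *In every tuple of a rooted product, all deep coordinates have the same last letter.*

**Lemma 12.** *Let $g,h$ be homomorphisms from a connected interpretation $\mathcal Z$ to universal models. Suppose that $g(x)$ is anonymous, that $h(x)=aw$ is deep, and that every $g(y)$ has the form $g(x)v_y$. Then $h(y)=a[wv_y]$ for all $y$. In particular, $g(y)=g(x)$ implies $h(y)=h(x)$.*

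Let $\mathcal P$ be a rooted product with factors $\mathcal U_1,\dots,\mathcal U_k$. The *depth* of a tuple is the maximum depth of its coordinates. For $x$ of depth $n>N$, the *branch* of $x$ is its connected component among the tuples of depth at least $n$. The *base* of the branch consists of its tuples of depth $n$. Removing the base leaves the *sub-branches*, which are branches of tuples of depth $n+1$.

The *profile* of $x$ is $(R,J,(x_j)_{j\in J})$, where $R$ is the last letter of the deep coordinates and $J$ is the set of indices of the other coordinates. There are only exponentially many profiles.

**Lemma 13.** *Let $x$ have depth greater than $N$, profile $(R,J,\bar u)$, and branch $\mathcal Z$.*

1. *$\mathcal Z$ is isomorphic to the component of $(\varepsilon,\bar u)$ in $\mathcal T_R\times\prod_{j\in J}\mathcal U_j$, and its base corresponds to the tuples with first entry $\varepsilon$.*
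2. *Every tuple in the base agrees with $x$ outside $J$ and has no deep coordinate in $J$.*
3. *The edges that leave $\mathcal Z$ are exactly the $R^-$-edges at its base, and there is at least one.*

So $\mathcal P$ is a tree of bases of exponential size, hanging from a top part of exponential size. A homomorphism or simulation can be constructed one base at a time, in a game with doubly exponentially many positions. Although the target model is infinite, Lemma 12 shows that a homomorphism is either constant on a base or takes no deep values there. Appendix C gives the algorithm and the matching lower bound.

The lower bound uses only inclusions $\top\sqsubseteq\exists r$, so it also holds for $\mathcal{EL}$. A coNExpTime upper bound for CQs under Horn-$\mathcal{ALC}$ ontologies, which we understand [7] to state, would therefore imply coNExpTime $=$ 2ExpTime.

## 5. Least General Generalizations

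All queries in this section are satisfiable w.r.t. $\mathcal O$. As in [5], a CQ $\widehat q$ is a *$\mathcal Q$-LGG* of CQs $p_1,\dots,p_k$ if it contains every $p_i$ and is contained in every query from $\mathcal Q$ that does so. Let $\mathcal P$ be the rooted product of the $p_i$. By Lemma 3, $\widehat q$ is a CQ-LGG iff $\widehat q\to\mathcal P\to\mathcal U_{\widehat q}$, and an ELIQ-LGG iff $\widehat q\to\mathcal P\preceq\mathcal U_{\widehat q}$.

**Theorem 14.** *Let $\mathcal O$ be a DL-Lite$^{\mathcal F-}_{horn}$ ontology and $\mathcal Q\in\{\mathrm{CQ},\mathrm{ELIQ}\}$. Verifying that a given CQ is a $\mathcal Q$-LGG of given CQs is decidable iff $\mathcal O$ has no reversible cycle. If $\mathcal O$ has one, then both verification and existence of $\mathcal Q$-LGGs are undecidable already for three CQs.*

Cycles in the positive examples are essential for Theorems 6 and 14. The following answers the question about LGGs of ELIQs from [5].

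**Theorem 15.** *Under every DL-Lite$^{\mathcal F}_{horn}$ ontology, any ELIQs $q_1,\dots,q_k$ have a CQ-LGG, which is then also an ELIQ-LGG. For fixed $k$, it can be computed in polynomial time.*

An LGG of $p$ and $q$ with $p\not\subseteq_{\mathcal O}q$ is in particular a $p$-guided generalization of $q$ in the sense of [5]. So Theorem 7 of [5] holds without its restrictions on functionality and minimality. With role inclusions, in contrast, even two tree-shaped examples lead to undecidability.

**Example 16.** *Let $\mathcal O$ consist of $\exists r_1\equiv\exists r_1^-$ and $\exists r_2\equiv\exists r_2^-$ together with*
$$r_1\sqsubseteq s_H,\qquad r_2\sqsubseteq s_H,\qquad r_1\sqsubseteq s_V,\qquad r_2\sqsubseteq s_V^- .$$
*The universal models of the ELIQs $X\sqcap\exists r_1$ and $X\sqcap\exists r_2$ are paths indexed by $\mathbb Z$. In their product, $s_H$ adds $(1,1)$ and $s_V$ adds $(1,-1)$. The rooted product is thus a grid with $X$ at the origin.*

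*View a domino system as a negative example with $s_H=H$, $s_V=V$, and $X$ true only at the root $t_0$. It is a model of $\mathcal O$. Homomorphisms from the grid are tilings, and simulations are weak tilings. The proof of Lemma 3 applies unchanged, so by Lemma 7, CQ-fitting and ELIQ-fitting are undecidable for these two positive examples. By the argument for the Claim in Appendix D, the two ELIQs have no ELIQ-LGG.*

## 6. Conclusions and Future Work

We have identified the *DL-Lite*$^{\mathcal F-}_{horn}$ ontologies under which CQs and ELIQs can be learned from labeled examples by a complete and terminating algorithm. The outcome separates two models of learning. Under $\{\exists r\equiv\exists r^-\}$, ELIQs are learnable in polynomial time with membership and equivalence queries [5], yet it is undecidable whether four labeled examples are consistent with any ELIQ.

Several questions remain. We do not know whether LGG existence is decidable in the absence of reversible cycles, or where the border lies for exactly two positive examples. Theorem 10 is tight for the class as a whole, but does not give the complexity for each single ontology. It would also be interesting to extend the dichotomy to role inclusions and to unrestricted functionality.

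## A. Additional Preliminaries

**Proof of Lemma 3.** The first statement follows from (U1), the defining property of products, and connectedness of $q$. The "if" directions of the other two hold because homomorphisms preserve CQs and simulations preserve ELIQs.

For the converse directions, note that every element of $\mathcal P$ and of $\mathcal U_{\mathcal B}$ has finitely many neighbors. Each ball around the root of $\mathcal P$ is a CQ that returns all positive examples. If all these balls map to $\mathcal U_{\mathcal B}$, then so does $\mathcal P$, by König's lemma.

For ELIQs, relate $x$ to $e$ if every ELIQ true at $x$ in $\mathcal P$ is true at $e$ in $\mathcal U_{\mathcal B}$. Suppose that an edge $R(x,x')$ has no match at such an $e$. For each of the finitely many $R$-successors of $e$, pick an ELIQ that is true at $x'$ and false at that successor. Let $C$ be their conjunction. Then $\exists R.C$ is true at $x$ and false at $e$, a contradiction. So the relation is a simulation. ❏

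## B. Proofs for Section 3

**Proof of Lemma 7.** Let $M$ work on a two-way infinite tape. Write its configurations over the alphabet $\Gamma$ of tape symbols and state-symbol pairs, and let $\delta\colon\Gamma^3\to\Gamma$ compute the next content of a cell from its neighborhood. We write the initial configuration as $\cdots\mathtt{LLORR}\cdots$ with three new symbols. The function $\delta$ reads $\mathtt L$ and $\mathtt R$ as blanks, and $\mathtt O$ as the initial state on a blank.

The tiles are a void tile $\circ$, the triples $\mathtt{LLL}$, $\mathtt{LLO}$, $t_0=\mathtt{LOR}$, $\mathtt{ORR}$, $\mathtt{RRR}$, and all triples over $\Gamma$ without a halting state. The relation $H$ contains $(\circ,\circ)$ and all pairs of tiles of the form $(\alpha\beta\gamma,\beta\gamma\eta)$. The relation $V$ contains $(\circ,t)$ for all $t$, and all pairs $(t,t')$ of triples in which $t'$ has middle symbol $\delta(t)$.

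If $M$ does not halt, put $\circ$ in the negative rows and the length-three windows of the $n$-th configuration in row $n\geq0$. This is a tiling.

Conversely, let $F$ be a weak tiling. We show that row $n\ge0$ consists of the singletons of these windows. For $n=0$, this is forced by $F(0,0)=\{t_0\}$ and $H$. If it holds for row $n$, then by $V$ all tiles in row $n+1$ are triples with the correct middle symbol. By $H$, their outer symbols are correct as well. As no tile contains a halting state, $M$ does not halt. ❏

**Proof of Lemma 8.** By (U1), $\pi$ extends to maps $\pi\colon\mathcal U_{\mathcal A_i}\to\mathcal U_{\mathcal Y}$ that preserve edges and the concept names of $\mathcal O$. Every role is a partial function in $\mathcal U_{\mathcal Y}$, because $R_{j+1}\neq R_j^-$. Since $\mathcal P$ is connected, it follows that
$$\pi(x_1)=\pi(x_2)=\pi(x_3)\quad\text{for all }x=(x_1,x_2,x_3)\text{ in }\mathcal P.\tag{1}$$

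Give an edge of $\mathcal U_{\mathcal A_i}$ *weight* $1$ if $\pi$ maps it to $R_1(y_0,y_1)$, weight $-1$ if $\pi$ maps it to $R_1^-(y_1,y_0)$, and weight $0$ otherwise. We assign to each element $u$ a set $\mathsf{ht}(u)\subseteq\mathbb Z$ of *heights*.

- Without the $z_d$, the ABox $\mathcal A_i$ is a tree. For $a$ in this tree, the only element of $\mathsf{ht}(a)$ is the total weight of the path from $v_0$ to $a$.
- $\mathsf{ht}(z_d)=\{-1,-1-d\}$.
- For anonymous $uR$, the set $\mathsf{ht}(uR)$ is $\mathsf{ht}(u)$ shifted by the weight of $R(u,uR)$.

The two $R_1$-successors of $z_d$ have heights $0$ and $-d$. Thus every edge $R(u,u')$ satisfies
$$\mathsf{ht}(u')=\mathsf{ht}(u)\ \text{ if it has weight }0,\qquad \mathsf{ht}(u')\subseteq\mathsf{ht}(u)+1\ \text{ if it has weight }1.\tag{2}$$
Moreover, $\mathsf{ht}(v_j)=\{j\}$, any two heights of one element differ by a number in $D$, and every element of $\mathcal U_{\mathcal A_3}$ has exactly one height.

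Let $f\colon\mathbb Z^2\to T$ be a tiling. For $x$ in $\mathcal P$ with $\mathsf{ht}(x_3)=\{n\}$, set
$$E(x)=(\mathsf{ht}(x_1)-n)\times(\mathsf{ht}(x_2)-n),\qquad\sigma(x)=\{(\mathbf p\bmod20,\ f(\mathbf p))\mid\mathbf p\in E(x)\}.$$
Any two points in $E(x)$ differ by a vector in $D^2$, and the vectors in $D^2$ are distinct modulo $20$. Since $f$ is a tiling, $\sigma(x)$ is a clique.

If $\pi(x_3)=y_jw$, define $h(x)=(y_j,\sigma(x))w$. This element of $\mathcal U_{\mathcal C}$ exists because $(y_j,\sigma(x))$ has edges with the same labels in $\mathcal C$ as $y_j$ has in $\mathcal Y$, so the same anonymous tree is generated below both.

Consider an edge $R(x,x')$ of $\mathcal P$. By (1), its three components have the same weight. Reversing the edge if necessary, we may assume that this weight is $0$ or $1$. By (2), $\sigma(x')=\sigma(x)$ in the first case and $\sigma(x')\subseteq\sigma(x)$ in the second. In both cases, $R(h(x),h(x'))\in\mathcal U_{\mathcal C}$.

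The concept names of $\mathcal O$ are preserved by $\pi$ and thus by $h$. The name $X_{ij}$ holds only at $x=(v_i,v_j,v_0)$. There $E(x)=\{(i,j)\}$, so $X_{ij}$ holds at $h(x)$. For $i=j=0$, this also shows that $h$ maps the root to $c_0$. ❏

**Proof of Lemma 9.** For $n>5$, let $v_n$ be the anonymous element $v_5\rho^{n-5}$. For $\mathbf p=(i,j)\in\mathbb Z^2$ and $n\geq\max\{0,-i,-j\}$, let
$$\langle\mathbf p,n\rangle=(v_{n+i},v_{n+j},v_n).$$
The product has a $\rho$-path from $\langle\mathbf p,n\rangle$ to $\langle\mathbf p,n+1\rangle$. Call $\mathbf p$ and $\mathbf p'$ *close* if $\mathbf p'-\mathbf p\in D^2$.

*Claim 1.* If $\mathbf p,\mathbf p'$ are close and $\langle\mathbf p,n\rangle,\langle\mathbf p',n\rangle$ are defined, then for some $K$ there is a tuple with $\rho^K$-paths to both.

*Proof of Claim 1.* It suffices to show that every sufficiently large $K$ works in each coordinate. Since $\rho$ is a reversible cycle, every $\rho$-path in a model of $\mathcal O$ can be prolonged backwards by a further $\rho$-path. This settles coordinates in which the tuples agree. In any other coordinate, the entries are $v_\ell$ and $v_{\ell+d}$ with $d\in\{1,3,6\}$. Then $z_d$ has $\rho^{\ell+d+1}$-paths to both, via its long and its short path to $v_0$, respectively. These can again be prolonged backwards. This proves Claim 1.

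In particular, each $\langle\mathbf p,n\rangle$ is reachable from the root by a concatenation of $\rho$-paths and $\rho^-$-paths, and so belongs to $\mathcal P$.

In $\mathcal C$, each $(y_j,\sigma)$ has both an $R_{j+1}$-successor and an $R_j^-$-successor, so no anonymous ones are generated. Hence a $\rho$-path in $\mathcal U_{\mathcal C}$ from $(y_0,\sigma)$ ends at some $(y_0,\tau)$ with $\tau\subseteq\sigma$. Likewise, a $\rho^-$-path ends at some $(y_0,\tau)$ with $\tau\supseteq\sigma$.

Let $\mathcal S$ be a simulation that relates the roots. Let $G(\mathbf p,n)$ be the union of all cliques $\sigma$ with $(\langle\mathbf p,n\rangle,(y_0,\sigma))\in\mathcal S$. It is non-empty by the previous two paragraphs. Following the $\rho^-$-path from $\langle\mathbf p,n+1\rangle$ to $\langle\mathbf p,n\rangle$ shows that $G(\mathbf p,n+1)\subseteq G(\mathbf p,n)$. These finite sets thus stabilize at a non-empty set $G(\mathbf p)$.

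*Claim 2.* If $\mathbf p,\mathbf p'$ are close, then each color in $G(\mathbf p)$ is compatible with some color in $G(\mathbf p')$.

*Proof of Claim 2.* Take $n$ so large that both sets have stabilized. Let the color belong to $\sigma$, where $(\langle\mathbf p,n\rangle,(y_0,\sigma))\in\mathcal S$. Follow the paths from Claim 1 backwards to the common tuple and then forwards to $\langle\mathbf p',n\rangle$. The simulation yields cliques $\sigma\subseteq\sigma'\supseteq\tau$ with $\tau\subseteq G(\mathbf p')$. Any color in $\tau$ is as required. This proves Claim 2.

*Claim 3.* All colors in $G(\mathbf p)$ have position $\mathbf p\bmod20$.

*Proof of Claim 3.* By symmetry, it suffices to treat the first entry of positions. Call $(i,j)$ *correct* if this entry is $i\bmod 20$ for all colors in $G(i,j)$. The points $(0,0),\dots,(5,0)$ are correct because $X_{i0}$ holds at $\langle(i,0),0\rangle$.

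Suppose that $|j-j'|\le1$ and that $(i-1,j')$, $(i-3,j')$ and $(i-6,j')$ are correct. Let $i+\delta$ be the first entry of the position of a color in $G(i,j)$. By Claim 2, $\delta+1$, $\delta+3$ and $\delta+6$ lie in $D$ modulo $20$. So $\delta\equiv0$ by $(*)$, and $(i,j)$ is correct. Since $D=-D$, the same holds with $i+1,i+3,i+6$ in place of $i-1,i-3,i-6$.

With $j=j'=0$, induction shows that all points in row $0$ are correct. With $j=j'\pm1$, correctness passes from each row to the adjacent ones. This proves Claim 3.

Let $F(\mathbf p)$ be the set of tiles that occur in $G(\mathbf p)$. Because of $X_{00}$, we have $F(0,0)=\{t_0\}$. By Claims 2 and 3, $F$ is a weak tiling. ❏

## C. Proofs for Section 4

**Proof of Lemma 11.** Let $x_i=aw_i$ and $x_j=bw_j$ be deep. On a path from the root to $x$, let $y$ be the last tuple in which coordinate $i$ or coordinate $j$ is an individual, say coordinate $i$. Let $v$ be the label of the path from $y$ to $x$.

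By Observation 2, $w_i=[v]$, and $y_j=bw$ for some $w$ with $w_j=[wv]$. Thus $w=[w_jw_i^-]$. If $w_i$ and $w_j$ have different last letters, then nothing cancels, and $w_i^-$ is a suffix of the generating word $w$. But then $w_i$ is reversible and has length at least $N$, which is impossible. ❏

**Proof of Lemma 12.** Both $w$ and $v_y$ are generating. The prefix of $v_y$ that cancels in $[wv_y]$ is therefore reversible, and has length less than $N\le|w|$. So $[wv_y]$ is never empty.

We use induction along paths from $x$. Let $h(y)=a[wv_y]$ and let $R(y,y')$ be an edge. Both $g(y)$ and $h(y)$ are anonymous. Observation 2 thus gives $v_{y'}=[v_yR]$ and $h(y')=a[wv_yR]=a[wv_{y'}]$. ❏

**Proof of Lemma 13.** Let $x$ have depth $n$, attained in coordinate $i$. Let $\mathcal Z'$ be the component of $x$ among the tuples $y$ with $y_i$ of the form $x_iv_y$. We apply Lemma 12 to the projections of $\mathcal Z'$.

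For $j\notin J$, it gives $y_j=x_jv_y$. Nothing cancels here, because $x_j$ ends in $R$ and $v_y$ does not start with $R^-$. Hence $\mathcal Z'$ is isomorphic to the component in Point 1.

Now let $v_y$ be empty. If $y_j$ were deep for some $j\in J$, then Lemma 12 with the roles of $x$ and $y$ exchanged would give $x_j=y_j$, a contradiction. So $y$ is as in Point 2 and has depth $n$. All other tuples in $\mathcal Z'$ have larger depth.

The edges that leave $\mathcal Z'$ are the $R^-$-edges at tuples with $v_y$ empty. Such an edge shortens all deep coordinates and leaves the others at depth at most $N<n$. It thus leads to depth $n-1$, and therefore $\mathcal Z'=\mathcal Z$. Such an edge exists because $\mathcal P$ is connected and its root is not in $\mathcal Z$. ❏

### C.1. The Upper Bound in Theorem 10

By Lemma 3, we have to decide $\mathcal P\to\mathcal U_{\mathcal B}$ and $\mathcal P\preceq\mathcal U_{\mathcal B}$ for a negative example $\mathcal B$.

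**Computing the decomposition.** Consider all triples $(R,J,\bar u)$ in which no entry of $\bar u$ is deep. Write $(R,J,\bar u)\sim(R,J,\bar u')$ if $(\varepsilon,\bar u)$ and $(\varepsilon,\bar u')$ are connected in $\mathcal T_R\times\prod_{j\in J}\mathcal U_j$.

A connecting path is a sequence of excursions. Each excursion takes an $S$-edge to some $(S,\bar s)$, stays below $S$ in the first coordinate until it reaches some $(S,\bar s')$, and returns by an $S^-$-edge. The deep entries of $\bar s$ and $\bar s'$ end in $S$. By Lemma 12, the middle part therefore exists iff $\bar s$ and $\bar s'$ have the same deep entries, at the same indices, and the triples formed from $S$ and their remaining entries are related by $\sim$.

By induction on path length, $\sim$ is the least equivalence relation closed under this excursion rule. It can thus be computed by iteration in exponential time. By Lemma 13, a profile then determines, in exponential time, the base of its branch, the bases of all sub-branches, and the assertions on them.

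Let $K$ be the set of tuples of $\mathcal P$ of depth at most $N+1$. Say that two tuples of depth $N+1$ are *linked* if they lie in the same base. Then $K$ consists of the tuples reachable from the root by edges and links without exceeding depth $N+1$. It can be computed in exponential time.

**Homomorphisms.** Let $h\colon\mathcal P\to\mathcal U_{\mathcal B}$, and consider a branch with letter $R$. By Lemma 12, applied to $h$ and the projection to a deep coordinate, and by Point 3 of Lemma 13, the restriction of $h$ to the base is of one of two kinds:

- **(a)** it is constant, and its value has an $R$-predecessor;
- **(b)** it has no deep value.

The depth of $h$ thus changes by at most $N$ along an edge or link, and is at most $N|K|$ on $K$. If (b) holds for a base, then $h$ has depth at most $N$ on the bases of its sub-branches, since each of these is adjacent to the base and satisfies (a) or (b). Conversely, every map of kind (a) extends to a homomorphism on the whole branch: project to $\mathcal T_R$ and use (U3).

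Consider the following game. First, Duplicator chooses a root-preserving homomorphism on $K$ with values of depth at most $N|K|$, and Spoiler chooses a base of depth $N+1$. At a base with a map $\beta$, the game proceeds as follows.

1. If $\beta$ is of kind (a), Duplicator wins.
2. Otherwise, if $\beta$ is not of kind (b), Duplicator loses.
3. Otherwise, Duplicator extends $\beta$ to a homomorphism on the base together with the bases of all sub-branches, using values of depth at most $N$. Spoiler then chooses one of the latter bases.

A player who cannot move loses, and Duplicator wins infinite plays.

By the above, a homomorphism yields a winning strategy for Duplicator. Conversely, every assertion of $\mathcal P$ lies within $K$, or within the union of a base and the bases of its sub-branches. So the maps chosen by a winning strategy, together with the extensions of maps of kind (a), form a homomorphism.

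A position can be stored using profiles and has exponential size. The game is a safety game with doubly exponentially many positions, and can be solved in doubly exponential time.

**Simulations.** Let $\mathcal P^+$ be the rooted product of the positive examples and $\mathcal B$. A simulation that relates the roots remains one when restricted to the elements of $\mathcal P^+$. We therefore look for a subset $\mathcal S$ of $\mathcal P^+$ that contains the root and whose members satisfy the simulation conditions. The condition for a member and a role $S$ refers only to the $S$-successors of its coordinates, and to which of its own $S$-successors belong to $\mathcal S$.

We play the game on the decomposition of $\mathcal P^+$. Duplicator now chooses subsets instead of maps, and Rules 1 and 2 are dropped. The conditions for tuples of depth at most $N$ are checked in the first move.

For a member of a base with letter $R$, the condition for $R^-$ is checked in the move in which it is chosen. By Lemma 13, its $R^-$-successors lie in the previous base or in $K$. Its other successors lie in the bases of the sub-branches, so all its other conditions are checked in the next move.

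The concept names and edge labels at a deep coordinate are determined by $R$, so profiles again suffice to store positions. Duplicator wins iff $\mathcal S$ exists, and the same time bound applies. ❏

### C.2. The Lower Bound in Theorem 10

We reduce from acceptance by alternating Turing machines with exponential space [19]. Tape cells are addressed by tuples of a product, as in [10, 11].

Given a machine and an input, we may assume the following. The tape is cyclic and has $2^{n+1}$ cells, with $n\geq1$ polynomial in the input length. Configurations are words over an alphabet $\Gamma$ with exactly one head symbol, which is existential, universal or accepting. The initial head symbol is existential. Each configuration has two successors, given by local rules $\delta_0,\delta_1\colon\Gamma^3\to\Gamma$. Acceptance is the usual least fixed point, and the machine rejects by looping.

The ontology consists of $\top\sqsubseteq\exists r$ for the role names $r\in\{e_0,e_1,m_0,\dots,m_n\}$. It has no reversible cycle, since $R\Rightarrow S$ holds only if $S$ is a role name. Each word $w\in\{e_0,e_1\}^*$ determines a configuration $\kappa_w$.

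**The positive examples.** The first example has a single individual, which satisfies all concept names introduced below. Its universal model is the tree of all words over the role names.

For $1\le i\le n$, the example $\mathcal B_i$ has the individuals $0$, $1$, and $(b,c)$ for $b,c\in\{0,1\}$. Its root is $(0,0)$. All roles loop at $0$ and at $1$, and $e_0,e_1$ loop at the pairs. The role $m_j$ leads from $(b,c)$ to $b\oplus c$ if $i\le j$, and to $b$ otherwise. Each $\mathcal B_i$ is its own universal model.

We identify the cell $\ell$ with binary digits $\ell_0,\dots,\ell_n$, least significant first, with the tuple $((\ell_1,\ell_0),\dots,(\ell_n,\ell_0))$. Let $\mu(\ell)$ be the highest position in which $\ell$ and $\ell+1$ differ, counting modulo $2^{n+1}$. Let $\lambda(\ell)=\mu(\ell-1)$. Exactly one of these two numbers is $0$. The cells $\ell$ and $\ell+1$ have the same $m_{\mu(\ell)}$-successor. No third cell shares it, since $m_j$ is injective on even cells and on odd cells.

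A *cube* is a set of cells obtained by fixing $\ell_0$ and possibly further digits. The cells with a given value of $\lambda$, a given value of $\mu$, or a given initial symbol form a union of polynomially many cubes. For each cube used, take a concept name and assert it in each $\mathcal B_i$ at the pairs that agree with the fixed digits. In the product, it holds exactly at the tuples $(\varepsilon,\ell)$ with $\ell$ in the cube.

**The negative example.** Its individuals are a junk element $*$, *links* $(\alpha,\beta,F)$, and *labels* $(\lambda,\mu,\alpha,\beta,\gamma,F)$. Here $\alpha,\beta,\gamma\in\Gamma$, $F\subseteq\{0,1\}$, and $\lambda\ne\mu$ range over $\{0,\dots,n\}$. Intuitively, $\alpha\beta\gamma$ is the window around a cell, and $F$ lists successors that witness non-acceptance. A label is *illegal* if $\beta$ is accepting and $F\neq\emptyset$, or if $\beta$ is existential and $|F|=1$.

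The label $(\lambda,\mu,\alpha,\beta,\gamma,F)$ has the following outgoing edges:

- $e_b$-edges to all labels $(\lambda,\mu,\alpha',\delta_b(\alpha,\beta,\gamma),\gamma',F')$ such that $b\in F$ implies $F'\neq\emptyset$;
- one $m_\lambda$-edge, to $(\alpha,\beta,F)$;
- one $m_\mu$-edge, to $(\beta,\gamma,F)$ if the label is legal and to $*$ otherwise;
- $m_j$-edges to all links, for $j\notin\{\lambda,\mu\}$.

Every role leads from each link to each link, and from $*$ to $*$ and to each link. The concept name of a cube holds at the labels that have the value of $\lambda$, $\mu$ or $\beta$ for which the cube was introduced. The root is the label of cell $0$ in $\kappa_\varepsilon$ with $F=\{0,1\}$. This ABox has polynomial size and is its own universal model.

**If the machine does not accept, there is a homomorphism.** Let $F_w=\emptyset$ if $\kappa_w$ is accepting. Otherwise, let $F_w$ be the non-empty set of all $b$ such that $\kappa_{we_b}$ is not accepting.

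For $w\in\{e_0,e_1\}^*$ and a cell $\ell$, map $(w,\ell)$ to the label formed from $\lambda(\ell)$, $\mu(\ell)$, the window of $\kappa_w$ at $\ell$, and $F_w$. This label is legal. Map the common $m_{\mu(\ell)}$-successor of $(w,\ell)$ and $(w,\ell+1)$ to the link that both their labels prescribe. Map all other tuples whose last $n$ entries lie in $\{0,1\}$ to any link. Map the remaining tuples to $*$.

Edges out of tuples mapped to labels are preserved by construction. Successors of tuples mapped to links are mapped to links. Predecessors of tuples mapped to labels are mapped to labels, so edges out of tuples mapped to $*$ are preserved as well. Concept names are preserved by the choice of the cubes. By Lemma 3, no CQ fits.

**If there is a simulation, the machine does not accept.** All tuples $(w,\ell)$ with $w\in\{e_0,e_1\}^*$ lie in the rooted product. So the set $\mathcal S(w,\ell)$ of elements that simulate $(w,\ell)$ is non-empty. We show by induction on $w$ that it consists of legal labels with the correct $\lambda$, $\mu$ and window.

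First, it consists of labels with the correct $\lambda,\mu,\beta$. For $w=\varepsilon$, this is enforced by the concept names. For $we_b$, it holds because every element of $\mathcal S(we_b,\ell)$ has an $e_b$-predecessor in $\mathcal S(w,\ell)$.

Now take a label in $\mathcal S(w,\ell)$ and follow the $m_{\mu(\ell)}m_{\mu(\ell)}^-$-path to $(w,\ell+1)$. The label must share its only $m_\mu$-successor with a label in $\mathcal S(w,\ell+1)$, for which this is the only $m_\lambda$-successor. Hence the first label is legal, its $\gamma$ is correct, and its set $F$ also occurs at cell $\ell+1$. The symmetric argument shows that $\alpha$ is correct. This completes the induction.

Call $w$ *live* if a non-empty $F$ occurs in some $\mathcal S(w,\ell)$. It then also occurs at the head cell. So the head symbol of $\kappa_w$ is not accepting and at least one of $we_0,we_1$ is live. Both are live if the head symbol is existential. By induction on the definition of acceptance, $\kappa_w$ is not accepting for any live $w$. The empty word is live, so the machine does not accept.

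By Lemma 3, some ELIQ therefore fits whenever the machine accepts. ❏

## D. Proofs for Section 5

**Proof of Theorem 14.** Without reversible cycles, verification is decidable by query answering and Appendix C.1. Now let $\mathcal O$ have a reversible cycle, and let $\mathcal A_1,\mathcal A_2,\mathcal A_3,\mathcal P$ be as in Section 3. For a machine $M$, let $\mathcal C_M$ be the connected component of the root in the negative example.

*Claim.* $\mathcal A_1,\mathcal A_2,\mathcal A_3$ have no ELIQ-LGG.

*Proof of the Claim.* Suppose that $q\to\mathcal P\preceq\mathcal U_q$. If $M$ does not halt, then $q\to\mathcal P\to\mathcal U_{\mathcal C_M}$. Conversely, if $q\to\mathcal U_{\mathcal C_M}$, then $\mathcal P\preceq\mathcal U_q\to\mathcal U_{\mathcal C_M}$, and $M$ does not halt. Since $q$ does not depend on $M$, answering $q$ would decide the halting problem. This proves the Claim.

Let $s$ be a fresh role name. The CQ $p_i$ consists of disjoint copies of $\mathcal A_i$ and $\mathcal C_M$, and a new root with $s$-edges to their roots. Let $\widehat q$ be the part of $p_i$ without $\mathcal A_i$.

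Consider the rooted product $\mathcal P'$ of $p_1,p_2,p_3$. Its root carries the same anonymous tree as the root of $\mathcal U_{\widehat q}$. It also has eight $s$-successors, which are the roots of eight disjoint rooted products. One of these is $\mathcal P$, and the other seven project to $\mathcal U_{\mathcal C_M}$.

If $M$ does not halt, then $\widehat q\to\mathcal P'\to\mathcal U_{\widehat q}$. So $\widehat q$ is a CQ-LGG and an ELIQ-LGG.

It remains to show that there is no ELIQ-LGG, and thus no CQ-LGG, if $M$ halts. Suppose that $q'\to\mathcal P'\preceq\mathcal U_{q'}$. Since $s$ does not occur in $\mathcal O$, the root of $\mathcal P$ is simulated by a variable $y$ of $q'$ that is an $s$-successor of the root. Let $q''$ be the component of $y$ after deleting all $s$-atoms from $q'$, with root $y$.

Then $\mathcal P\preceq\mathcal U_{q''}$, and $q''$ maps to one of the eight products. If that product is $\mathcal P$, this contradicts the Claim. Otherwise $\mathcal P\preceq\mathcal U_{q''}\to\mathcal U_{\mathcal C_M}$, which contradicts Lemmas 7 and 9. ❏

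**Proof of Theorem 15.** Each $\mathcal U_{q_i}$ is a tree. For an element $u$, let $\varphi(u)=[w]$, where $w$ labels the path from the root to $u$. Every edge $R(u,u')$ satisfies $\varphi(u')=[\varphi(u)R]$. Hence all coordinates of a tuple $x$ in the rooted product $\mathcal P$ have the same value, which we denote by $\varphi(x)$.

Let $W$ be the set of values $\varphi(a)$ of the variables $a$ of $q_1,\dots,q_k$. It is closed under prefixes. Suppose that $\varphi(x)=wR\notin W$, and let $av$ be a coordinate of $x$. Then $[\varphi(a)v]=wR$. If $v$ were empty or cancelled completely, this word would be a prefix of $\varphi(a)$ and lie in $W$. So every coordinate of $x$ is anonymous and ends in $R$.

It follows that the neighbors of $x$ are the tuple of parents, which has value $w$, and the tuples $(x_1S,\dots,x_kS)$ with $R\Rightarrow S$. The part of $\mathcal P$ below $x$ is thus a copy of $\mathcal T_R$.

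Let $\widehat q$ be the restriction of $\mathcal P$ to the tuples whose value is in $W$ or is a one-letter extension of a word in $W$. Then $\mathcal P$ is obtained from $\widehat q$ by attaching trees $\mathcal T_R$ at elements that have an $R$-predecessor in $\widehat q$. In particular, $\widehat q$ is connected. It is satisfiable because it is a subset of the model $\mathcal P$. By (U3), $\widehat q\to\mathcal P\to\mathcal U_{\widehat q}$, provided that $\widehat q$ is finite.

For a variable $a$ and a word $w$, at most one element $av$ has value $w$, namely the one with $v=[\varphi(a)^-w]$. Let $n_i$ be the number of variables of $q_i$, and let $N$ be one more than the number of roles over the signature of $\mathcal O$. Then $\widehat q$ has at most
$$N\cdot(n_1+\dots+n_k)\cdot n_1\cdots n_k$$
variables. So $\widehat q$ is a CQ-LGG. For fixed $k$, it can be computed in polynomial time by exploring the product from its root. ❏
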